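# Bayes-Optimal Exploration Needs Model-Sized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal agent explores as well as its prior allows. Model-free Bayesian reinforcement learning (RL) aims to meet this standard without storing a transition model. We show that this is impossible in general, even in stationary tabular MDPs with known rewards. Our lower bounds restrict only the number of bits carried between steps, so they apply to every architecture and training method.

Our main result concerns the standard conjugate priors. For every $\delta\in(0,1)$ there are independent Dirichlet priors on $S$-state MDPs under which a model-based agent is nearly optimal after $T_0$ episodes. Over $S^{\Omega(\delta)}T_0$ episodes, every agent with $S^{2-\delta}$ bits earns only an $S^{-\Omega(\delta)}$ fraction of the Bayes-optimal return. For two-step episodes with two actions and independent priors, we determine the trade-off: $m$ bits cost a worst-case factor $\widetilde\Theta(S^2/m)$ in Bayesian regret. For dependent priors the factor can be exponential.

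## 1 Introduction

An RL agent must act in a Markov decision process (MDP) whose dynamics it does not know. In Bayesian RL (BRL), a prior over the dynamics makes this a well-posed optimisation problem. Its solutions are the Bayes-optimal policies (Martin, 1967; Duff, 2002). With $S$ states and $A$ actions, such a policy can be run from a table of $S^2A$ transition counts. A model-free agent such as $Q$-learning keeps about $SA$ numbers.

There are reasons to hope that the smaller table is enough. Fellows et al. (2024) argue that an agent can be Bayes-optimal whilst modelling uncertainty only in a scalar Bellman target. They name the saving in parameters as the main benefit. In the minimax theory of tabular RL, model-free algorithms attain the same rates as model-based ones. Neither line of work says how much an agent must remember in order to compete with the Bayes-optimal policy for a *given* prior.

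We address three questions. I) Can an agent with much less memory than a model be approximately Bayes-optimal, at least under Dirichlet priors? II) How does the loss depend on the memory available? III) How large can the loss be under arbitrary priors?

The answer to Question I is no. Any polynomial saving over $S^2$ bits can cost a polynomial factor in experience, in return and in regret. The cause is exploration. In our construction, each discovery tells the agent where to look next. Getting there requires facts about the dynamics that had no apparent use when they were observed. An agent that stores a model learns these facts once, whereas an agent with a small memory must keep learning them again.

We answer Question II up to logarithmic factors for two-step episodes with two actions. For Question III, we show that an agent with fewer than $S^2A/50$ bits may be held to the prior-free minimax rate when the Bayes-optimal regret is at most one. To our knowledge, these are the first polynomial separations between model-based agents and all model-free agents in stationary tabular MDPs with a single known reward.

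## 2 Preliminaries

### 2.1 Contextual RL

We consider episodic contextual MDPs (CMDPs) $\mathcal M(\phi)$ with $S$ states and $A$ actions. The states are partitioned into $H$ layers. An episode starts in the first layer, according to a known distribution $P_0$, and visits one state in each layer. The reward is a known function of the state with values in $[0,1]$.

The context $\phi$ is the transition table. Its *row* $\phi(\cdot\mid s,a)$ is a distribution on the layer after that of $s$. The context is the same in every episode. We write $V^\star(\phi)$ for the largest expected return of one episode in $\mathcal M(\phi)$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\mathrm{TV}$ is total variation distance.

### 2.2 Bayesian RL

The context is drawn once from a known prior $P_\Phi$. The prior is *independent* if the rows are independent. It is *Dirichlet* if, in addition, every row has a Dirichlet law with positive, finite parameters.

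Let $J_T^\pi$ be the expected total reward of an agent $\pi$ over $T$ episodes, averaged over the prior. Define

$$v^\star=\mathbb E_{\phi\sim P_\Phi}[V^\star(\phi)],\qquad \mathrm{Reg}_T^\pi=Tv^\star-J_T^\pi .$$

A Bayes-optimal agent maximises $J_T^\pi$ over all history-dependent policies. We denote its regret by $\mathrm{Reg}_T^\star$. Transition counts determine the posterior, so $O(S^2A\log(2T))$ bits suffice for exact Bayes-optimality under every prior.

### 2.3 Related Work

Strehl et al. (2006) and Jin et al. (2018) call an algorithm model-free if it uses asymptotically less space than a model. We adopt this criterion in a form that is generous to the agent.

**Definition 2.1.** An *$m$-bit agent* holds a memory $z\in\{0,1\}^m$. At the $i$th step of its lifetime it observes the state $s$ and draws its action and next memory from an arbitrary kernel $\kappa_i(\cdot\mid z,s)$. We write $\mathrm{Reg}_T(m)$ for the least regret of an $m$-bit agent.

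The kernels may depend on the prior and on $T$. Computation, the clock, randomness and pretrained weights are therefore free. Everything that depends on experience is counted, including recurrent states, weights updated online and replay buffers. The definition covers finite-precision implementations of the Bayesian exploration network (BEN) of Fellows et al. (2024) and of recurrent meta-learners (Duan et al., 2016). The analysis of BEN allows access to the whole history, so it does not address storage.

**Minimax results.** Model-free algorithms attain near-minimax regret after a burn-in period (Zhang et al., 2020; Li et al., 2021; Ji & Li, 2023). Recent work closes further gaps when a simulator is available (Zurek & Chen, 2026; arXiv:2612.20059). These results concern the worst MDP, whereas our benchmark is the best agent for the prior.

**Separations.** Sun et al. (2019) separate the two approaches in factored MDPs with exponentially many states, by restricting how a model-free learner observes states. Tu & Recht (2019) compare particular algorithms for linear control. Richens et al. (2025) extract a model from agents that can achieve a large family of goals. Our agents observe the state exactly and have one task.

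**Memory lower bounds.** Raz (2016) proved that fast parity learning needs quadratic memory. The closest work to ours is on the random-query model of Raz & Zhan (2020), where Dinur (2024) proved a nearly quadratic time–space lower bound for majority. The lower bound in Theorem 3.4 is a many-instance version of that result. The proof of Lemma 3.1 uses the information and Hellinger method of Bar-Yossef et al. (2004), Jayram (2009) and Braverman et al. (2016).

Our main construction draws on latent learning (Tolman, 1948), pointer chasing (Nisan & Wigderson, 1993) and the planted-path change of measure for branching processes (Lyons et al., 1995).

## 3 Analysis of Memory-Bounded BRL

*All proofs are in Appendix A.* We begin with the tool behind our two explicit lower bounds and then take Questions I–III in turn.

### 3.1 A Small Memory Does Not Notice a Missing Transition

A *maze* is an array of nonnegative weights $\Gamma_{u,a,j}$, indexed by $n$ *rooms* $u$, $A$ *doors* $a$ and $n'$ *exits* $j$. In each round a room $u$ is drawn uniformly and the player chooses a door $a$. The player then sees an exit $j$, drawn with probability proportional to $\Gamma_{u,a,j}$.

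We call $e=(u,j)$ a *link* and say that such a round *uses* it. The maze $\Gamma^{-e}$ is obtained by setting $\Gamma_{u,a,j}=0$ for all $a$. An *$m$-bit machine* is a player that carries $m\ge1$ bits between rounds and is otherwise unrestricted.

**Lemma 3.1.** *Suppose that $\sum_a\Gamma_{u,a,j}\le1$ for all $(u,j)$ and $\sum_j\Gamma_{u,a,j}\ge\sigma$ for all $(u,a)$, where $\sigma\ge C\log(2nAn't)$. Let $\nu_\Gamma$ be the law of the memory of an $m$-bit machine after $t\geq 1$ rounds. Then*

$$\sum_e \mathrm{TV}(\nu_\Gamma,\nu_{\Gamma^{-e}})^2\le Cm\Big(1+\frac{t}{n\sigma}\Big).$$

A player with unlimited memory notices the deletion of a link as soon as it would have used that link. A small memory remains insensitive to a typical link even after using it many times.

### 3.2 Dirichlet Priors

Dirichlet priors might seem the best case for model-free BRL. For a fixed value function $V$, the posterior mean of $\sum_{s'}\phi(s'\mid s,a)V(s')$ depends on the data only through a visit count and a sum of scalar targets. Even so, the answer to Question I is negative.

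**Theorem 3.2.** *Fix $\delta\in(0,1)$. For infinitely many $S$ there are a CMDP with $S$ states and $A,H\le S^\delta$, a Dirichlet prior with $v^\star>0$, and integers $T_0\ge1$ and $R\ge S^{\delta/100}$ such that:*

1. *A polynomial-time agent has expected return at least $(1-1/R)\,v^\star$ in every episode after the first $T_0$.*
2. *For $T=RT_0$, every agent $\pi$ with at most $S^{2-\delta}$ bits has $J_T^\pi\le Tv^\star/R$.*

For $\delta<1/2$, the memory allowed is polynomially larger than a $Q$-table. The environment resets within $S^\delta$ steps, so no mistake is irreversible.

Running the episodes one after another gives a stationary infinite-horizon MDP. The theorem then applies to the discounted objective $J^\pi_{\mathrm{Bayes}}=\mathbb E[\sum_i\gamma^ir_i]$ studied by Fellows et al. (2024).

**Corollary 3.3.** *For the CMDPs of Theorem 3.2 and every $m\le S^{2-\delta}$,*

$$\mathrm{Reg}_T(m)\ge\frac{R-1}{2}\,\mathrm{Reg}_T^\star .$$

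*Moreover, there is a discount factor $\gamma$ for which every $m$-bit agent $\pi$ satisfies*

$$J^\pi_{\mathrm{Bayes}}\le \frac{C\log R}{R}\,\sup_{\pi'}J^{\pi'}_{\mathrm{Bayes}}.$$

An implementation of BEN that approaches Bayes-optimality under all Dirichlet priors must therefore hold nearly $S^2$ bits of experience, however few parameters its Bellman model has.

### 3.3 The Price of a Small Memory

For Question II we consider $H=2$, where an episode consists of one decision and its outcome.

Our hard prior has $n$ equally likely rooms, with $n$ odd, and two actions. The safe action leads to a state with reward $1/2$. In room $u$, the risky action leads to the state $(k,\xi_{u,k})$, where $k$ is uniform on $\{1,\dots,n\}$. The state $(k,y)$ has reward $y$. The strings $\xi_u\in\{0,1\}^n$ are independent and uniform among those with $(n\pm1)/2$ ones. We call this the *majority prior*. It has $S=3n+1$ states.

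**Theorem 3.4.** *Let $H=2$.*

1. *For every independent prior, every $T$ and every $m\ge CSA\log(2T)$,*

$$\mathrm{Reg}_T(m)\le C\Big(1+\frac{S^2A}{m}\Big)\log^2(2T)\,\mathrm{Reg}_T^\star .$$

2. *For the majority prior with $n$ large, $T\ge S^3$ and $CS\log S\le m\le cS^2$,*

$$\mathrm{Reg}_T^\star\le CS\log S,\qquad \frac{cS^3}{m}\le\mathrm{Reg}_T(m)\le\frac{CS^3\log S}{m}.$$

With two actions and $T=S^3$, the worst regret ratio over independent priors is thus $\widetilde\Theta(S^2/m)$. This holds across the whole range from a $Q$-table to a model. At $m=\widetilde O(S)$ the regret under the majority prior is $\widetilde\Omega(\sqrt{ST})$, a rate that is attainable with no prior at all.

### 3.4 Dependent Priors

Without independence, the gradual trade-off can become a threshold. This answers Question III.

**Theorem 3.5.** *Let $S$ be a large multiple of $5$, let $A\ge2$, and let $(SA)^6\le T\le2^{S^2A/100}$. There is a CMDP with $H=2$ and a prior such that*

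$$\mathrm{Reg}_T^\star\le1\qquad\text{and}\qquad \mathrm{Reg}_T(m)\ge\frac{\sqrt{SAT}}{150}\quad\text{for all } m\le \frac{S^2A}{50}.$$

This prior is obtained by a counting argument in the manner of Shannon (1949). Unlike the previous two, it is not explicit.

## 4 The Maze and the Lock

We now describe the CMDP of Theorem 3.2. We first allow some rows to be known and others to be deterministic. The last step of the proof replaces these by Dirichlet rows.

### 4.1 Specification

Fix $\delta$ and let the integer $d$ tend to infinity. Set

$$W=2^d,\quad R=2^{\lfloor\delta d/80\rfloor},\quad L=R^3,\quad K=R^5,\quad A=R^{20},\quad n=WL,$$

$$\alpha=\frac nA,\qquad \lambda=\ln^2n,\qquad q=\frac{\lambda K^2L}{An},\qquad T_0=\frac{2n^2}{K},\qquad T=RT_0 .$$

In this construction $\widetilde O$ hides powers of $\log n$, and *negligible* means $n^{-\omega(1)}$, uniformly over agents. Note that $R^{80}\le W$ and $R=n^{\Omega(1)}$.

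**Lock.** The lock has vertices $(\ell,w)$, with *level* $\ell\in\{0,\dots,L\}$ and $w\in\{0,1\}^d$. For $\ell\ge1$ and $y\in\{0,1\}$, an edge runs from $(\ell,w)$ to $(\ell-1,w_2\cdots w_dy)$.

Under the prior, each edge is *open* independently with probability $1/2$. Action $y$ follows its edge if the edge is open and otherwise leads to a sink. All other actions lead to a sink. The *goal* $(0,0^d)$ has reward one, and all other states have reward zero. A vertex is *alive* if an open path leads from it to the goal.

**Maze.** There are $n$ rooms, $A$ doors and $n$ exits. The weights $\Gamma_{u,a,j}$ are independent $\mathrm{Gamma}(1/A,1)$ variables, independent of the lock. Each maze row is therefore Dirichlet with all parameters $1/A$ and total mass $\alpha$.

We identify the exits with the lock vertices of levels $1,\dots,L$. From exit $j$, with probability $q$, a known corridor takes the agent into the lock at vertex $j$. Otherwise the agent goes to a sink.

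**Gate.** With probability $1-q$ an episode starts in a uniformly random room. With probability $q$ it starts at the *gate*. This is the root of a known binary tree of depth $d$, through which the agent enters the lock at a level-$L$ vertex of its choice.

We use one sink per layer and choose the corridor lengths so that the CMDP is layered, with $H=L+d+1$. Then $W\le S=O(nL)$. For large $d$ this gives $A,H\le S^\delta$ and $S^{\delta/100}\le R\le S^{\delta/80}$.

### 4.2 Why Memory Matters

Almost all of $v^\star$ comes from following an open path from the gate to the goal. Searching for it from the gate is slow, because few vertices are alive. It is much faster to work upwards from the goal, using the maze to reach the predecessors of vertices known to be alive.

**Lemma 4.1.** *The lock has the following properties.*

1. *With probability at least $1/(2L)$, some level-$L$ vertex is alive.*
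2. *Each level has at most one alive vertex in expectation. With probability at least $1-1/K$, no level has more than $K$.*
3. *The set $D(j)$ of vertices reachable from $j$ by open paths satisfies $\mathbb E|D(j)|^2=O(L^3)$.*
4. *Fix any $d$ vertices. The probability that more than $d^3$ vertices have an open path to one of them is $O(d^{-1/2})$.*

Here and below, paths may have length zero. An agent that has stored its experience of the maze can steer to whichever vertices the search calls for. The next lemma limits what a small memory can do when the targets were not predictable.

**Lemma 4.2.** *Let an $m$-bit machine play $t\le n^2$ rounds in the random maze and end with memory $Z$. Using only $Z$ and fresh randomness, draw a set $U$ of exits and a strategy with unlimited memory. Suppose that $\Pr(j\in U\mid Z=z)\le\rho_j$ for all $j$ and $z$. Let the strategy play $\tau\in[n^2/A,\,n^2/2]$ further rounds. Up to a negligible term, the expected number of these rounds that end in $U$ is at most*

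$$\frac{4\lambda A\tau}{n^2}\left(\frac{2\tau}{n}\,\mathbb E|U|+C\sqrt{\lambda mAn\sum\nolimits_j\rho_j^2}\right).$$

The first term accounts for what is learnt in the $\tau$ new rounds, and the second for what was remembered. A direct compression argument would have to deal with memories that hold parities of many rows, to be decoded using later samples. Lemma 3.1 avoids this problem because it holds with all other weights fixed.

## 5 Conclusions

Model-free agents can match minimax rates, but they cannot in general approximate Bayes-optimal exploration. Under Dirichlet priors, earning even a constant fraction of the Bayes-optimal return can require nearly quadratic memory. For two-step episodes with two actions and independent priors, the worst regret ratio is inversely proportional to the memory.

Our results bound the size of the memory and make no claim about its format. The Dirichlet parameters in Theorem 3.2 are far from uniform, and we have not optimised the exponent $\delta/100$. The sharp exponent and the case of uniform Dirichlet parameters remain open.

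## A Proofs

### A.1 Proof of Lemma 3.1

**Independent inputs.** Split the rounds into $B\le\min\{t,\,1+32t/(n\sigma)\}$ blocks of at most $n\sigma/16$ rounds. For each block and each $(u,a,j)$, draw an independent Poisson process of rate $\Gamma_{u,a,j}$ on $[0,1/2]$, and label its points $j$.

Answer the $k$th use of $(u,a)$ in a block with the label of the $k$th point belonging to $(u,a)$. Answer arbitrarily if there is no such point. Given the number of points, these labels are independent and have the correct law.

A door can run out of points only if its room is drawn more than $\sigma/8$ times in the block, or the door has fewer than $\sigma/8$ points. By Chernoff bounds, the probability that this ever happens is at most $2BnAe^{-c\sigma}\le1/(nn')$. The same holds for $\Gamma^{-e}$, whose row sums are at least $\sigma-1$. Passing to the simulation therefore changes each distance in the lemma by at most $2/(nn')$. It suffices to prove the bound for the simulation.

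**One block.** The memories $Z_0,\dots,Z_B$ at the block boundaries form a Markov chain. Call its kernels $P_i(z,\cdot)$. Let $X_e$ collect the processes of link $e$ in block $i$. The $X_e$ are independent, and each is empty with probability at least $\exp(-1/2)>1/2$. Conditioning on $X_e$ being empty gives exactly the kernel $P_i^{-e}(z,\cdot)$ of the simulation of $\Gamma^{-e}$.

Write

$$h_{i,e}(z)=1-\sum_{z'}\sqrt{P_i(z,z')P_i^{-e}(z,z')}.$$

The Kullback–Leibler divergence is at least twice this quantity, so

$$h_{i,e}(z)\le\tfrac12\mathrm{KL}\big(P_i^{-e}(z,\cdot)\,\|\,P_i(z,\cdot)\big)\le I(X_e;Z_i\mid Z_{i-1}=z).$$

By independence of the $X_e$, the right-hand sides sum over $e$ to at most the entropy of $Z_i$ given $Z_{i-1}=z$, which is at most $m$. Put $\eta_e=\mathbb E\sum_ih_{i,e}(Z_{i-1})$, with the expectation taken under the undeleted chain. Then $\sum_e\eta_e\le Bm$.

**All blocks.** Fix $e$ and define

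$$y_i=\sqrt{P_i^{-e}(Z_{i-1},Z_i)/P_i(Z_{i-1},Z_i)}-1,\qquad \Lambda=\prod_i(1+y_i).$$

Given the past, $y_i$ has mean $-h_{i,e}(Z_{i-1})$ and second moment $2h_{i,e}(Z_{i-1})$. Hence $\mathbb E\sum_iy_i^2=2\eta_e$. Orthogonality of martingale differences gives $\mathbb E|\sum_iy_i|\le\eta_e+\sqrt{2\eta_e}$.

We also have

$$(1-\Lambda)_+\le\Big|\sum_iy_i\Big|+4\sum_iy_i^2 .$$

If every $y_i\ge-1/2$, this follows from $\ln(1+y)\ge y-y^2$. Otherwise the right-hand side is at least one.

The total variation distance between the two chains is therefore

$$\mathbb E(1-\Lambda^2)_+\le2\,\mathbb E(1-\Lambda)_+\le18\eta_e+2\sqrt{2\eta_e}.$$

Since this distance is also at most one, it is at most $6\sqrt{\eta_e}$. The squared distances sum to at most $36Bm$. $\square$

### A.2 Proof of Lemma 4.1

Fix a vertex and a direction, up or down. Let $Y_i$ count the open paths of length $i$ from this vertex in that direction. There are $2^i$ paths, so $\mathbb EY_i=1$. Also $\mathbb EY_i^2=\mathbb E\,2^{o_i}$, where $o_i$ is the number of edges shared by two independent uniform paths of length $i$.

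Each path is driven by fair bits. The two paths are at the same vertex after $i$ steps exactly when their last $\min\{i,d\}$ bits agree. Put $a_i=\mathbb E\,2^{o_i}$, and let $b_i$ be the same expectation restricted to the paths being at the same vertex after $i$ steps. Then $a_0=b_0=1$ and $a_{i+1}=a_i+b_i/2$.

Paths that are together at step $i$ stay together with probability $1/2$, and their weight then doubles. They contribute $b_i$ to $b_{i+1}$.

Paths that are apart at step $i$ meet at step $i+1$ only if bit $i-d+1$ differs and the next $d$ bits agree. They share no edge during those steps. Their contribution is zero for $i<d$, and otherwise $a_{i-d}2^{-d-1}\le a_i/W$.

It follows that $b_i\le1+ia_i/W$, and so $a_i\le1+\frac L2(1+La_i/W)$ for $i\le L$. Since $L^2\le W$,

$$\mathbb EY_i^2\le L+2\le2L. \tag{1}$$

For paths going up from the goal, $\Pr(Y_L\ge1)\ge(\mathbb EY_L)^2/\mathbb EY_L^2$, which proves part 1. In this case $(Y_i)$ is a nonnegative martingale of mean one, and $Y_i$ bounds the number of alive vertices of level $i$. Doob's inequality proves part 2. For paths going down from $j$, we have $|D(j)|\le\sum_iY_i$, so (1) proves part 3.

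For part 4, explore upwards, revealing the incoming edges of one discovered vertex at a time. The number of discovered but unprocessed vertices is dominated by a walk that starts at $d$ and has independent $\mathrm{Bin}(2,1/2)-1$ steps. If more than $d^3$ vertices are discovered, this walk stays positive for $d^3$ steps. By the reflection principle, that has probability $O(d/\sqrt{d^3})$. $\square$

### A.3 Proof of Lemma 4.2

Call $\Gamma$ *regular* if every $\sum_a\Gamma_{u,a,j}$ is at most $\lambda$ and every $\sum_j\Gamma_{u,a,j}$ is at least $\alpha/2$. These sums have laws $\mathrm{Exp}(1)$ and $\mathrm{Gamma}(\alpha,1)$, so irregularity has negligible probability.

For regular $\Gamma$ put $\varepsilon_e=\mathrm{TV}(\nu_\Gamma,\nu_{\Gamma^{-e}})$, and put $\varepsilon_e=0$ otherwise. Lemma 3.1, applied to $\Gamma/\lambda$ with $\sigma=\alpha/(2\lambda)$, gives

$$\sum_e\varepsilon_e^2\le C\lambda mA. \tag{2}$$

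Fix $e=(u,j)$. Let $F_e$ be the event that $j\in U$ and $e$ is used in the last $\tau$ rounds. Consider a *hybrid* experiment in which the first $t$ rounds use $\Gamma^{-e}$ and the last $\tau$ use $\Gamma$.

Given $(Z,\Gamma)$, both $F_e$ and $\{j\in U\}$ have probability in $[0,\rho_j]$. For regular $\Gamma$, passing to the hybrid therefore changes the probability of either event by at most $\rho_j\varepsilon_e$.

We can couple the hybrid with a run that uses $\Gamma^{-e}$ throughout, so that they agree until the first use of $e$. For regular $\Gamma$, choosing door $a$ in room $u$ uses $e$ with probability at most $2\Gamma_{u,a,j}/\alpha$. The hybrid probability of $F_e$ together with regularity is thus at most

$$\mathbb E\Big[\mathbf 1\{j\in U\}\sum_{i=t+1}^{t+\tau}\mathbf 1\{u_i=u\}\,\frac{2\Gamma_{u,a_i,j}}{\alpha}\Big],$$

where $(u_i,a_i)$ are the rooms and doors of the run in $\Gamma^{-e}$. That run, including $U$, is independent of the weights $(\Gamma_{u,a,j})_a$, which have mean $1/A$. The expectation therefore equals $2\tau/n^2$ times the hybrid probability of $\{j\in U\}$.

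Since $2\tau\le n^2$, in the original experiment we obtain, up to a negligible term,

$$\Pr(F_e)\le\frac{2\tau}{n^2}\Pr(j\in U)+2\rho_j\,\mathbb E\varepsilon_e .$$

Summing over $e$, and using Cauchy–Schwarz with (2), bounds $\sum_e\Pr(F_e)$ by the bracket in the lemma.

Finally, for regular $\Gamma$, each round uses a given link with conditional probability at most $2\lambda/(n\alpha)$. Put $M=4\lambda A\tau/n^2\ge4\lambda$. By a Chernoff bound, no link is used more than $M$ times in the last $\tau$ rounds, except with negligible probability. The number of those rounds that end in $U$ is then at most $M\sum_e\mathbf 1_{F_e}$. $\square$

### A.4 Proof of Theorem 3.2

Until Step 8 we use the prior of Section 4.1.

**Step 1: the optimal value.** Let $p$ be the probability that some level-$L$ vertex is alive. An episode that starts in a room is rewarded only if it reaches an alive exit and then enters the lock.

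Bound the best door by the sum over all doors. By Lemma 4.1(2) and the independence of maze and lock, such episodes contribute at most $qAL/n=qA/W$ to the expected return per episode. This holds even for an agent that knows $\phi$. Hence

$$\frac q{2L}\le qp\le v^\star\le qp+\frac{qA}{W}. \tag{3}$$

**Step 2: the model-based agent.** For $T_0/2$ episodes, the agent cycles through the doors of each room and records the first $k=\alpha/(8K)$ outcomes of each door. This needs $Ak=n/(8K)$ visits to each room, and each room expects at least $n/(2K)$. The records are thus complete except with negligible probability. We may regard them as drawn in advance, independently across rooms and independently of the lock.

The agent then spends $T_0/(2L)$ episodes on each level $\ell=1,\dots,L$. Let $F_\ell$ be the set of level-$\ell$ vertices with an edge, open or not, into an alive vertex. Testing the edges out of $F_\ell$ identifies the alive vertices of level $\ell$, and hence $F_{\ell+1}$. By Lemma 4.1(2), all these sets have size at most $2K$, except with probability $1/K$.

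In room $u$, if exactly one of the $Ak$ recorded outcomes lies in $F_\ell$, the agent takes the door that produced it. On entering the lock at a vertex of $F_\ell$, it tests one of the two edges at random. Its other choices are arbitrary.

Fix a set $F$ with $|F|\le2K$, a vertex $j\in F$ and a room. A given record equals $j$ with probability $1/n$. Conditionally on this, another record lies in $F$ with probability $|F|/n$ if it comes from another door. If it comes from the same door, the probability is at most $|F|/n+1/\alpha$.

The conditional expected number of other records in $F$ is therefore at most $2KAk/n+k/\alpha\le1/2$. So, with probability at least $Ak/(2n)=1/(16K)$, exactly one record lies in $F$ and it equals $j$.

Given such records, the probability that the selected door leads to $j$ has a Beta law that stochastically dominates $\mathrm{Beta}(1,2\alpha)$. It exceeds $1/(4\alpha)$ with probability at least $(1-\frac1{4\alpha})^{2\alpha}\ge1/2$.

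By independence across rooms, at least $n/(64K)$ rooms select a door that leads to $j$ with probability at least $1/(4\alpha)$, except with negligible probability. The sets $F_\ell$ depend only on the lock, so a union bound gives this for all $\ell$ and all $j\in F_\ell$.

Each edge out of $F_\ell$ is then tested with probability at least $q/(1024K\alpha)$ per episode. It remains untested with probability at most

$$\exp\Big(-\frac{q}{1024K\alpha}\cdot\frac{T_0}{2L}\Big)=e^{-\lambda/1024},$$

which is negligible.

After $T_0$ episodes the agent fixes a policy, which follows an open path from the gate if it has found one. By (3), its expected return in each later episode is at least

$$v^\star-\frac{2q}{K}\ge\Big(1-\frac4{R^2}\Big)v^\star. \tag{4}$$

**Step 3: planting a path.** Now fix an agent with $m\le S^{2-\delta}=O(n^2R^{-74})$ bits. Let $\mathcal E$ be the event that one of its first $T$ episodes starts at the gate and reaches the goal. We will show that

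$$\Pr(\mathcal E)=\widetilde O(R^{-5}). \tag{5}$$

There are $2^L$ paths $x=(x_0,\dots,x_L)$ joining the goal $x_0$ to level $L$, and each is open with probability $2^{-L}$. On $\mathcal E$ the agent visits the top vertex of an open path. Therefore

$$\Pr(\mathcal E)\le2^{-L}\sum_x\Pr(\text{the agent visits }x_L\text{ within }T\text{ episodes}\mid x\text{ is open}).$$

The right-hand side is the probability of visiting $x_L$ within $T$ episodes in the following *planted experiment*. Draw a lock $G_0$ from the prior, and an independent uniform upward walk $x$ from the goal. Let $G_\ell$ be $G_0$ with the first $\ell$ edges of $x$ forced open. Run the agent with the lock $G_L$.

We will use one property of the walk: given $x_0,\dots,x_\ell$, the vertex $x_{\ell'}$ is uniform on its level whenever $\ell'\ge\ell+d$.

**Step 4: a staged experiment.** Set

$$\Delta=d^3+2d,\qquad N=\Big\lfloor\frac{L-1}{\Delta}\Big\rfloor,\qquad \ell_i=i\Delta,\qquad \tau=\Big\lceil\frac{2T}{N}\Big\rceil=\widetilde O(n^2R^{-7}).$$

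For large $d$ we have $n^2/A\le\tau\le n^2/2$ and $N\tau\le3T\le n^2$.

We run the agent in stages $i=0,\dots,N-1$. At the start of stage $i$, the walk has been drawn up to level $\ell_i$, and we extend it to level $\ell_{i+1}$. Let $U_i$ be the set of vertices with a $G_0$-open path to one of

$$x_{\ell_i+d+1},\ \dots,\ x_{\ell_i+2d}.$$

- If $|U_i|>d^3$, the stage is *skipped*.
- Otherwise $U_i$ lies below level $\ell_{i+1}$. The agent plays up to $\tau$ episodes with the lock $G_{\ell_i+d}$.
- If in one of these episodes the agent enters the lock at a vertex of $U_i$, that episode is completed with $G_{\ell_{i+1}}$ and the stage ends. We call this a *hit*.

After the last stage we draw the rest of $x$. An *accident* is a visit, in an episode of stage $i$ that is not a hit, to some $x_\ell$ with $\ell>\ell_i+2d$.

Until the first accident, the staged and planted experiments can be coupled to agree. An episode with a hit stays below level $\ell_{i+1}$, where its lock equals $G_L$. Any other episode can differ only after visiting some $x_\ell$ with $\ell>\ell_i+d$. It reaches that vertex along $G_0$-open edges. If $\ell\le\ell_i+2d$, its entry vertex would belong to $U_i$, so the visit must be an accident.

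A visit to $x_L$ is itself an accident. Hence

$$\Pr(\mathcal E)\le\Pr(\text{accident})+\Pr(\text{the stages contain fewer than }T\text{ episodes}). \tag{6}$$

The second event requires more than $N/4$ skips or more than $N/4$ hits.

**Step 5: accidents and skips.** Define the *unstopped* stage $i$ to consist of $\tau$ episodes with the lock $G_{\ell_i+d}$, ignoring skips and hits. It agrees with the actual stage until that stage is skipped or hit.

The unstopped stage and all earlier stages depend on $x$ only up to level $\ell_i+d$. Each vertex that it visits above level $\ell_i+2d$ therefore lies on $x$ with conditional probability $1/W$. It visits at most $2q\tau(L+1)$ lock vertices in expectation. Summing over stages,

$$\Pr(\text{accident})\le\frac{2qN\tau(L+1)}{W}=O\Big(\frac{\lambda RKL^3}{A}\Big)=\widetilde O(R^{-5}).$$

Whether stage $i$ is skipped depends only on $x$ and on the edges of $G_0$ between levels $\ell_i$ and $\ell_{i+1}$. Indeed, if $U_i$ reaches level $\ell_{i+1}$, it already has more than $d^3$ vertices in that range. Given $x$, the skips are thus independent, and by Lemma 4.1(4) each has probability $o(1)$. The probability of more than $N/4$ skips is negligible.

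**Step 6: hits.** Condition on $G_0$. Let $p_i$ be the probability of a hit in stage $i$, given which earlier stages had hits. Let $\mathcal B_i$ be the event $\{p_i>1/8\}$.

Consider a maze machine, with $G_0$ built in, that simulates the staged experiment up to the start of stage $i$. It uses one round per episode and ignores the round if the episode starts at the gate. It then idles until round $N\tau$. Rounds are independent given $\Gamma$, so idling does not affect the law of what follows.

The machine stores the agent's memory, the part of $x$ drawn so far, its counters and the earlier hit indicators. This takes at most $m+O(L+\log n)\le n^2R^{-70}$ bits.

Apply Lemma 4.2 to this machine. The fresh randomness includes the extension of $x$, and the strategy is the unstopped stage $i$. Take $U=U_i$ if $\mathcal B_i$ holds and the stage is not skipped, and $U=\varnothing$ otherwise.

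Each vertex of $x$ used to define $U_i$ is uniform on its level, given the machine's memory. We may therefore take $\rho_j=|D(j)|/W$, with $D(j)$ computed in $G_0$. An arrival at an exit leads into the lock with probability $q$. It follows that

$$\Pr(\mathcal B_i\text{ and a hit in stage }i\mid G_0)\le\frac{8q\lambda A\tau^2d^3}{n^3}\Pr(\mathcal B_i\mid G_0)+\zeta(G_0), \tag{7}$$

where, up to a negligible term,

$$\zeta(G_0)=\frac{Cq\lambda A\tau}{n^2}\sqrt{\lambda\,n^2R^{-70}\,A\,n\sum\nolimits_j\rho_j^2}.$$

Since $qA=\lambda R^{13}/n$, the coefficient in (7) is $\widetilde O(R^{-1})$. For large $d$ it is at most $1/16$. By Lemma 4.1(3),

$$\mathbb E\Big[n\sum\nolimits_j\rho_j^2\Big]=O(n^2L^3/W^2)=O(R^{15}).$$

Jensen's inequality then gives

$$\mathbb E\,\zeta(G_0)=\widetilde O\big(R^6\cdot R^{(-70+20+15)/2}\big)=\widetilde O(R^{-11}).$$

By the definition of $\mathcal B_i$, the left-hand side of (7) is at least $\frac18\Pr(\mathcal B_i\mid G_0)$. Hence $\Pr(\mathcal B_i\mid G_0)\le16\zeta(G_0)$. Since $N\le R^3$, the probability that any $\mathcal B_i$ occurs is $\widetilde O(R^{-8})$.

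If no $\mathcal B_i$ occurs, then $\sum_ip_i\le N/8$. By the Azuma–Hoeffding inequality, the number of hits exceeds $\sum_ip_i+N/8$ with negligible probability. More than $N/4$ hits therefore occur with probability $\widetilde O(R^{-8})$. Together with (6) and Step 5, this proves (5).

**Step 7: the return.** We have $qT=2\lambda nR^{-11}$. Except with negligible probability, at most $2qT$ of the first $T$ episodes start at the gate. These episodes earn nothing outside $\mathcal E$. Using Step 1 for the other episodes, and then (3),

$$J_T^\pi\le qT\Big(\widetilde O(R^{-5})+\frac AW\Big)=\widetilde O(R^{-2})\,Tv^\star. \tag{8}$$

**Step 8: passing to a Dirichlet prior.** For $\theta>0$, give the rows the following Dirichlet parameters on the next layer.

- A known row $P$ has parameters $1+P(s')/\theta$.
- The row of a lock edge has parameter $\theta$ on the edge's endpoint and on the sink, and $\theta^2$ elsewhere.
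- A maze row has parameter $1/A$ on each exit and $\theta$ elsewhere.

With $d$ fixed, these priors converge weakly to the prior used above as $\theta\to0$. The function $V^\star$ is bounded and continuous, so $v^\star$ converges.

There are finitely many histories of $T$ episodes. The probability of each is an agent-dependent factor in $[0,1]$ times the prior expectation of a monomial in $\phi$. Expected returns in the first $T$ episodes therefore converge uniformly over agents.

Let the agent of Step 2 take a default action whenever its instructions do not apply. Its policy is fixed after $T_0$ episodes, so every later episode has the same expected return as episode $T_0+1$. For large $d$, (4) and (8) are strictly stronger than the two claims of the theorem. Both claims therefore hold for small enough $\theta$. $\square$

### A.5 Proof of Corollary 3.3

Theorem 3.2 gives $\mathrm{Reg}_T^\star\le T_0v^\star+Tv^\star/R=2Tv^\star/R$ and $\mathrm{Reg}_T(m)\ge(1-1/R)Tv^\star$. This proves the first claim.

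For the second, choose $\gamma$ so that $\beta=\gamma^H$ equals $R^{-1/T}$. All rewards occur in the last layer, so we measure discounted returns in units of $\gamma^{H-1}v^\star/(1-\beta)$. The model-based agent earns at least $(1-1/R)\beta^{T_0}=(1-1/R)R^{-1/R}$, which tends to one.

No episode has expected return above $v^\star$. An $m$-bit agent therefore earns at most $(1-\beta)T/R+\beta^T\le(1+\ln R)/R$. $\square$

### A.6 Proof of Theorem 3.4

**Part 1.** Call the first-layer states rooms. They are drawn independently of the agent, and their rows are independent. A Bayes-optimal agent can therefore run a separate deterministic rule $\pi_u$ in each room $u$, depending only on the episode number and that room's counts.

Let $g_u(t)$ be $P_0(u)$ times the expected suboptimality of the action that $\pi_u$ would choose in episode $t$. Put $\bar g_u=\sum_{t\le T}g_u(t)$, so that $\sum_u\bar g_u=\mathrm{Reg}_T^\star$.

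Split the rooms into $G$ groups of at most $\lceil S/G\rceil$ rooms. Our agent stores counts for one group at a time. It also stores a default action for every room, initially the first action of $\pi_u$. This fits in $m$ bits with $G=O(1+S^2A\log(2T)/m)$.

In phase $i=0,\dots,\lfloor\log_2T\rfloor$, the groups take turns of $2^i$ episodes. During its group's turn, room $u$ runs $\pi_u$ from the beginning, with empty counts. At the time $t\le2^i$ that minimises $g_u(t)$, the action that $\pi_u$ would choose becomes the room's new default. Rooms outside the active group play their defaults.

In phase $i$, room $u$ incurs expected regret at most $\bar g_u$ during its own turn. In every other episode it incurs at most $\bar g_u/2^{i-1}$. Its total for the phase is at most $2G\bar g_u$. The phases cover all $T$ episodes, so the regret is at most $2G\log_2(2T)\,\mathrm{Reg}_T^\star$.

**Part 2, upper bounds.** A wrong action costs $1/(2n)$. Split the indices $k$ into batches of at most $w$. In each room, play the risky action and process one batch at a time. A $w$-bit map records which indices of the current batch have been seen, and a counter adds each $\xi_{u,k}$ once. After the last batch, play optimally.

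This needs $n(w+O(\log n))$ bits. By the coupon collector bound, a room finishes after at most $\lceil n/w\rceil n(1+\ln n)$ visits in expectation. The total regret is $O(n^2\log n/w)$. Taking $w=n$ and $w=\lfloor m/(2n)\rfloor$ gives the two upper bounds.

**Part 2, lower bound.** Consider the one-door maze with weights $\Gamma_{u,(k,y)}=\mathbf 1\{\xi_{u,k}=y\}$. An $m$-bit machine can simulate the agent, discarding the outcome whenever the agent plays safe.

Fix $t\le n^4$. Let $\varepsilon_{u,k}(\xi)$ be the total variation distance by which deleting the link $(u,(k,\xi_{u,k}))$ changes the law of the memory after $t$ episodes. Lemma 3.1 with $\sigma=n$ gives, for every $\xi$,

$$\sum_{u,k}\varepsilon_{u,k}(\xi)^2\le Cm(1+t/n^2).$$

Fix $u$. Draw $\xi^+$ from the prior conditioned on $\xi_u$ having $(n+1)/2$ ones. Choose one of these ones uniformly, say at index $k$, and flip it to obtain $\xi^-$. Then $\xi^-$ has the prior law conditioned on $\xi_u$ having $(n-1)/2$ ones, and $k$ is uniform among the zeros of $\xi_u^-$.

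Deleting the link at $(u,k)$ from either maze gives the same maze. The two memory laws are therefore within $\varepsilon_{u,k}(\xi^+)+\varepsilon_{u,k}(\xi^-)$ of each other, although the optimal actions in room $u$ differ.

If episode $t+1$ starts in $u$, the agent thus errs with probability at least

$$\frac12-\frac2{n+1}\,\mathbb E\sum_k\varepsilon_{u,k}(\xi).$$

Averaging over $u$ and applying Cauchy–Schwarz, its error probability is at least

$$\frac12-\frac2n\sqrt{Cm(1+t/n^2)}.$$

This is at least $1/4$ when $m\le cn^2$ and $t\le cn^4/m$. Since $T\ge n^4/m$, summing the cost $1/(8n)$ over these episodes gives $\mathrm{Reg}_T(m)\ge cn^3/m$. $\square$

### A.7 Proof of Theorem 3.5

Put $n=S/5$, $D=n^2A$ and $\epsilon=\frac18\sqrt{nA/T}$. There are $n$ equally likely rooms. The second layer has states $(k,x,y)\in\{1,\dots,n\}\times\{0,1\}^2$, with reward $y$.

A context is specified by $\xi\in\{0,1\}^D$ and a good action $g_u$ for each room. Action $a$ in room $u$ leads to $(k,\xi_{u,a,k},y)$. Here $k$ is uniform, and $y$ is an independent Bernoulli variable of mean $\frac12+\epsilon\mathbf 1\{a=g_u\}$. For a function $f$ chosen below, the prior draws $\xi$ uniformly and sets $g=f(\xi)$.

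An agent that acts uniformly at random sees all of $\xi$ within $D(1+\ln D)$ episodes in expectation. It can then act optimally. Hence $\mathrm{Reg}_T^\star\le\epsilon D(1+\ln D)\le1$ for every $f$.

For the lower bound, first fix an agent and $\xi$, and draw $g$ uniformly. We use the argument of Auer et al. (2002). Fix a room $u$ and the good actions of the other rooms. Let $N_a$ be the expected number of plays of $a$ in $u$ when $u$ has no good action, so that $\sum_aN_a=T/n$.

The divergence from this experiment to the one with $g_u=a$ is at most $4\epsilon^2N_a$. By Pinsker's and Jensen's inequalities, in any episode that starts in $u$ the agent chooses $g_u$ with probability at most

$$\frac1A+\sqrt{\frac{2\epsilon^2T}{nA}}\le\frac34 .$$

Its regret, averaged over $g$, is therefore at least $\epsilon T/4$.

Now choose the values $f(\xi)$ independently and uniformly. For a fixed agent, the Bayesian regret is an average of $2^D$ independent variables in $[0,\epsilon T]$, each with mean at least $\epsilon T/4$. By Hoeffding's inequality, it falls below $\epsilon T/8$ with probability at most $\exp(-2^D/32)$.

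Let $m=\lfloor D/2\rfloor$, and fix the initial memory to zero without loss of generality. There are at most $(2^mA)^{2TS2^m}$ deterministic $m$-bit agents for $T$ episodes. Since $T\le2^{D/4}$, the logarithm of this number is $O(D^22^{3D/4})=o(2^D)$.

By a union bound, some $f$ forces every such agent to have regret at least $\epsilon T/8\ge\sqrt{SAT}/150$. A randomised agent is a mixture of deterministic ones, so the same bound holds for it. $\square$
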